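# The Worst-Case Value of Advice for Learning Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with an unknown reward machine when the user supplies *advice*: finite automata describing which label sequences may be rewarded. We determine how much advice saves in the worst case. Fix correct advice, a label alphabet, and a finite set of nonnegative rewards, and let the number $n$ of machine states grow. Linear programs on the advice automaton yield a rational number $\kappa$ that governs two costs. First, the inference rule of the AdvisoRL algorithm needs $n^{(\kappa+o(1))n}$ adversarially chosen counterexamples, and no learner whose hypotheses are reward machines with at most $2^{2^n}$ states has a smaller exponent. Second, with unlimited computation, finding a near-optimal policy takes $n^{(\kappa+o(1))n}$ episodes in the worst environment of polynomial size and horizon. The number $\kappa$ is zero exactly when the advice language has polynomial growth, and then both costs are polynomial. Without advice, $\kappa=k-1$ for $k$ labels, which gives the exact exponent in Angluin's lower bound for learning automata from equivalence queries.

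## 1 Introduction

Many reinforcement learning (RL) tasks reward an agent for a whole sequence of events. A *reward machine* (Icarte et al. 2018) describes such a task by an automaton that reads event labels and emits rewards. When the machine is unknown, the agent can infer it from the episodes on which its current hypothesis fails (Gaon and Brafman 2020; Xu et al. 2020).

Neider et al. (2021) observed that users usually know something about the task. Their algorithm, AdvisoRL, takes deterministic finite automata (DFAs) as advice and considers only machines that never reward a sequence rejected by one of them. Their guarantees concern convergence in the limit. Their experiments show that advice reduces both the amount of training and the number of inferences, which they attribute to the smaller space of candidate machines. This leaves three questions. Which advice helps? By how much? Could another algorithm use it better?

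We answer these questions in the worst case, for every fixed piece of advice, as the number $n$ of machine states grows. Rewards come from a fixed finite set of nonnegative numbers, and the advice is correct unless stated otherwise. The answers depend on one rational number $\kappa$, computed from the advice by linear programming.

- **Counterexamples (Theorem 1).** AdvisoRL receives at most $n^{\kappa n}2^{O(n)}$ counterexamples. Against adversarial counterexamples, every learner that proposes machines with at most $N$ states needs $n^{(\kappa-o(1))n}/\log N$ proposals. Even doubly exponential hypotheses therefore do not improve on the exponent of AdvisoRL.
- **Episodes (Theorem 2).** In every environment, $n^{\kappa n}2^{O(n)}$ episodes suffice, up to a factor polynomial in its size, the horizon, and the inverse accuracy. If $\kappa>0$, some known deterministic environment with $O(n^2)$ states requires $n^{(\kappa-o(1))n}$ episodes.
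- **Dichotomy (Corollary 1).** Both costs are polynomial if the advice language has polynomial growth. Otherwise, both are $2^{\Theta(n\log n)}$.

The size of the candidate space is governed by a different exponent (Theorem 3). Some advice leaves that exponent unchanged and still makes learning polynomial. We count counterexamples and episodes throughout, and make no claim about running time.

**Related work** Regret bounds are available when the reward machine is known (Bourel et al. 2023; Lin and Zhang 2025). For unknown automata, Ronca and De Giacomo (2021) give bounds that are polynomial in additional reachability and distinguishability parameters. Combination locks give lower bounds exponential in $n$, and $2^{O(n)}$ experiments suffice if the agent can choose labels freely (Moore 1956). Theorem 2 shows that general environments are harder, even without advice.

DFAs are efficiently learnable from membership and equivalence queries together (Angluin 1987). With equivalence queries alone and hypotheses of polynomial size, Angluin (1990) proved a superpolynomial lower bound; see also Chase and Freitag (2020). We follow her strategy of returning counterexamples that exclude few targets. To our knowledge, the exact exponent and its validity for doubly exponential hypotheses are new even without advice. Theorem 3 extends the VC dimension formula of Ishigami and Tani (1997).

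Regular supersets of the target have been used to guide state merging (Coste et al. 2004). Fica and Otop (2025) study advice in the form of rewriting rules. We credit further tools where they are used.

## 2 Preliminaries

Fix an alphabet $\Sigma$ of $k$ labels and a finite reward set $R$ with $\{0,1\}\subseteq R\subset[0,1]$. Logarithms are binary. Constants in asymptotic notation may depend on $\Sigma$, $R$, and the advice. In our running example, a courier carries parcels from $a$ to $b$ and from $c$ to $d$, and $\Sigma=\{a,b,c,d\}$.

**Decision processes** A *labeled Markov decision process* (MDP) has finite sets $S$ of states and $A$ of actions, an initial state, transition probabilities $p$, and a labeling $S\times A\times S\to\Sigma$. An episode lasts $H$ steps and produces a word in $\Sigma^H$. Policies may be randomized and may depend on the history.

**Reward machines** A *reward machine* $\mathsf A$ is a deterministic Mealy machine with inputs $\Sigma$ and outputs $R$. For a nonempty word $w$, we write $\mathsf A(w)$ for the reward on its last letter. The *trace* of $w$ consists of $w$ and the rewards on all its nonempty prefixes. The value of a policy is its expected total reward in an episode.

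**Definition 1** (Neider et al. 2021)**.** Let $D$ be a finite set of DFAs, and let $L$ be the intersection of their languages. A machine $\mathsf A$ is *compatible* with the advice $D$ if $\mathsf A(w)>0$ implies $w\in L$.

The absence of advice corresponds to $L=\Sigma^*$. The courier might be advised that $L=(ab+cd)^*$.

**Costs** The unknown *target* is a compatible machine with at most $n$ states. We consider two learning problems.

In *learning from counterexamples*, the learner repeatedly proposes a reward machine. Unless it agrees with the target on all words, a teacher returns a target trace on which it errs. AdvisoRL always proposes a smallest compatible machine that is consistent with the earlier counterexamples. In an MDP, the episodes play the role of the teacher.

In *learning from episodes*, the learner knows $n$, $H$, the advice, and the MDP except for $p$. It runs episodes and observes states and rewards. With probability at least $2/3$, it must output a policy whose value is within $\epsilon$ of the optimum.

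## 3 The Exponent of Advice

Let $\mathfrak D$ be a DFA for $L$ from which all states that lie on no accepting run have been deleted. A word can be read in $\mathfrak D$ exactly when it is a prefix of a word in $L$. By *components* we mean the strongly connected components of $\mathfrak D$.

**Definition 2.** Let $C$ be a set of states of $\mathfrak D$ that contains a cycle. For $q,q'\in C$, let $G(q,q')$ be the number of letters leading from $q$ to $q'$. With $x$ ranging over row vectors, put
$$\lambda(C)=\max\{\|xG\|_1-1 \;:\; x\ge0,\ \|x\|_1=1,\ xG\ge x\}.$$
The *exponent* $\kappa=\kappa(D)$ is the largest $\lambda(C)$ over components $C$ that contain a cycle. It is $0$ if there is no such component.

The visit frequencies of any closed walk are feasible, so $0\le\lambda(C)\le k-1$. The exponent is rational and computable in time polynomial in the size of $\mathfrak D$.

Without advice, $\kappa=k-1$. In the running example, the initial state $0$ has edges to states $1$ and $2$, and each has one edge back. The program maximizes $x_0$, and its constraints include $x_0\le x_1+x_2$. The optimum is attained at $(\frac12,\frac14,\frac14)$, so the advice lowers the exponent from $3$ to $1/2$.

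The number $\lambda(C)$ measures how many edges can leave a tree. Fix $q_0\in C$, and call the state reached from $q_0$ by a word its *type*. A *$C$-tree rooted at $q_0$* is a finite, nonempty, prefix-closed set $T$ of words with types in $C$. Its *boundary* $\partial T$ consists of the words $ua\notin T$ such that $u\in T$, $a\in\Sigma$, and $ua$ has a type in $C$.

**Lemma 1.** *Every $C$-tree satisfies $|\partial T|\le\lambda(C)|T|+O(1)$. If all of $C$ is reachable from $q_0$ inside $C$, then for every $g\ge1$ some $C$-tree rooted at $q_0$ has $|T|\le g$ and $|\partial T|\ge\lambda(C)g-O(1)$.*

*Proof.* Let $x$ and $y$ count the types in $T$ and $\partial T$. Counting children gives
$$y=e_{q_0}+x(G-I), \tag{1}$$
where $e_{q_0}$ is a unit vector. By linear programming duality, some column vector $h\ge\mathbf 1$ satisfies $(G-I)h\le\lambda(C)\mathbf 1$. Hence $|\partial T|\le yh\le h(q_0)+\lambda(C)|T|$.

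For the second claim, we use a splicing argument familiar from Parikh images of grammars (cf. Esparza 1997). Scale a rational optimum to an integer vector $z$, and create $z(q)$ nodes of each type $q$. Give a node of type $q$ one slot for each edge from $q$ into $C$. The type of the slot is the endpoint of that edge. Since $zG\ge z$, we can plug the nodes into distinct slots of their own types.

Every node now has one parent, so each connected piece contains exactly one cycle. Unplug one node on each cycle. Each piece becomes a tree with an empty slot of the same type as its root. It can therefore be inserted directly above any node of that type in another tree.

Start from a fixed $C$-tree containing every type, and insert copies of all pieces repeatedly. By (1), each round adds $\|z\|_1$ nodes and $\lambda(C)\|z\|_1$ boundary words. ∎

A language has *polynomial growth* if it contains $n^{O(1)}$ words of length at most $n$. The graph criterion in the next proof is classical (see Szilard et al. 1992).

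**Lemma 2.** *We have $\kappa=0$ if and only if $L$ has polynomial growth. In that case, only $n^{O(1)}$ words of length at most $n$ can be read in $\mathfrak D$.*

*Proof.* Suppose that each state has at most one edge into its own component. Then $\kappa=0$. A run is determined by its length and by the times and identities of its boundedly many edges between components. This gives the polynomial bound.

Otherwise, some state has two edges into its component. A closed walk through it gives a feasible $x$ with $\|xG\|_1>1$, so $\kappa>0$. Let $y$ and $y'$ label closed walks starting with these two edges. The $2^j$ words in $\{yy',y'y\}^j$ extend to words of $L$ by a fixed prefix and suffix. ∎

## 4 Learning with Advice

We first develop one tool for the upper bounds and one for the lower bounds. We then apply both to each learning problem.

### Covering Reward Machines by Strands

The reward on a word depends only on the part of the machine that this word visits. We count the possible parts.

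**Definition 3.** A *strand* is a deterministic automaton $\Gamma$ with a partial transition function such that

1. a single walk from the initial state uses all states and edges; and
2. every word readable in $\Gamma$ is a prefix of a word in $L$.

**Lemma 3.** *Up to isomorphism, there are at most $n^{\kappa n}2^{O(n)}$ strands with at most $n$ states. If $\kappa=0$, there are $n^{O(1)}$.*

*Proof.* Number the components $C_1,\dots,C_d$ so that no edge of $\mathfrak D$ decreases the index. Let the *rank* of a state $v$ of $\Gamma$ be the largest $i$ such that some word leads to $v$ in $\Gamma$ and into $C_i$ in $\mathfrak D$. By Condition 2, ranks do not decrease along edges.

By Condition 1, the states of rank $i$ are thus visited during one interval of the covering walk. They are all reachable within rank $i$ from the first of them, $v_i$. Apart from edges within ranks, $\Gamma$ has only the single edges joining consecutive nonempty ranks.

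Choose a word leading to $v_i$ in $\Gamma$ and to some $q\in C_i$ in $\mathfrak D$. Continue it along any walk within rank $i$. The component index in $\mathfrak D$ cannot decrease, and by the definition of rank it cannot exceed $i$. So $\mathfrak D$ stays in $C_i$.

It follows that a spanning tree of the $n_i$ states of rank $i$, rooted at $v_i$, is a $C_i$-tree rooted at $q$. The other edges within this rank give distinct boundary words. By Lemma 1, there are at most $\kappa n_i+O(1)$ of them, and there are none if $C_i$ has no cycle.

Joining these trees gives a spanning tree of $\Gamma$ that omits at most $\kappa n+O(1)$ edges. To describe $\Gamma$, traverse this tree and record for each state and letter whether the edge is absent, in the tree, or outside it. Then list the endpoints of the edges outside it. There are at most $2^{O(n)}n^{\kappa n+O(1)}$ descriptions.

If $\kappa=0$, only $O(1)$ edges lie outside the tree. Every leaf, except possibly the last state of the covering walk, has such an outgoing edge. So the tree has $O(1)$ leaves. It is determined by the words leading to them, and Lemma 2 leaves $n^{O(1)}$ choices for each. ∎

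Let $L(\Gamma,v)$ be the set of words leading to $v$ in $\Gamma$. A *block* is a set of the form
$$\Sigma^+,\qquad L(\Gamma,v)\,a,\qquad\text{or}\qquad L(\Gamma,v)\,a\,\Sigma^+,$$
where $a\in\Sigma$ and $\Gamma$ is a strand with at most $n$ states. The family $\mathcal B_n$ of blocks obeys both bounds of Lemma 3. Put $m=\min\{|\mathcal B_n|,\,2kn2^{kn}\}$.

**Lemma 4.** *For every compatible machine $\mathsf A$ with at most $n$ states, $\Sigma^+$ is covered by at most $m$ blocks on each of which $\mathsf A$ is constant.*

*Proof.* Call a state *useful* if a positive reward can be obtained from it. If the initial state is not useful, take the block $\Sigma^+$.

Otherwise, write a nonempty word as $w=uau'$, where $u$ is its longest proper prefix leading to a useful state $v$. Let $\Gamma$ consist of the states and edges on the run of $u$. All these states are useful, so compatibility makes $\Gamma$ a strand.

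If $u'$ is empty, then $w\in L(\Gamma,v)a$, and all words in this block end with the same transition. If not, then $w\in L(\Gamma,v)a\Sigma^+$, and all words in this block have reward $0$. The block is determined by a set of transitions of $\mathsf A$, a state, a letter, and one bit. ∎

### A Family of Hard Reward Machines

Assume that $\kappa>0$ and that $n$ is large. Choose a component $C$ with $\lambda(C)=\kappa$ and a state $q_0\in C$. Fix a word $u_0$ leading from the initial state of $\mathfrak D$ to $q_0$, and a word $v_0$ leading from $q_0$ to acceptance. For each $q\in C$, fix a nonempty word $r_q$ leading from $q$ to $q_0$.

Let $T$ be the tree of Lemma 1 for $g=\lceil\log n\rceil$. Each $u\in\partial T$ of type $q$ gives a *code word* $ur_q$ of length $O(g)$. Name the code words
$$\mathtt s,\ \mathtt c,\ \mathtt z,\ \mathtt f_0,\ \mathtt a_1,\dots,\mathtt a_b,$$
where $\kappa g-O(1)\le b\le kg$. Put $\mathtt f=\mathtt f_0v_0$ and $V=\{\mathtt s,\mathtt c,\mathtt a_1,\dots,\mathtt a_b\}$.

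Let $t\ge5$ be an odd number, to be chosen below. Let $\Theta$ be the set of tuples $\theta=(\theta_1,\dots,\theta_b)$ of $t$-cycles on $\mathbb Z_t$. Given $\theta$, the words in $V$ act on $\mathbb Z_t$ as follows: $\mathtt s$ adds one, $\mathtt c$ is the cycle $(0\,1\,2)$, and $\mathtt a_i$ acts as $\theta_i$. We write $j\cdot_\theta w$ for the image of $j$ under $w\in V^*$.

The machine $\mathsf A_\theta$ has one *sheet* for each $j\in\mathbb Z_t$. A sheet consists of a copy of $T$ with root $[j]$ and, for each $q\in C$, a new path that spells $r_q$ and ends at $[j]$. We add the following transitions.

- A path spelling $u_0$ leads from the initial state to $[0]$.
- If $w=ur_q\in V$, the last letter of $u$ leads from sheet $j$ to the start of the $r_q$-path of sheet $j\cdot_\theta w$.
- The word $\mathtt z$ is wired in the same way, but only from sheet $0$ to sheet $0$.
- If $\mathtt f_0=ur_q$, the last letter of $u$ leads from sheet $0$ to a new path spelling $r_qv_0$. The last edge of this path pays $1$ and enters a sink.

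All remaining transitions enter the sink, and all remaining rewards are $0$. Thus $w\in V^*$ leads from $[j]$ to $[j\cdot_\theta w]$, the word $\mathtt z$ sends every root except $[0]$ to the sink, and $\mathtt f$ collects the reward at $[0]$.

**Lemma 5.** *For a suitable $t=\Theta(n/\log n)$, the following hold.*

1. *Every $\mathsf A_\theta$ is compatible and has at most $n$ states.*
2. *$|\Theta|\ge n^{\kappa n}(\log n)^{-O(n)}$.*
3. *For every $\Theta'\subseteq\Theta$, the coordinatewise action of $V^*$ on $\mathbb Z_t^{\Theta'}$ is transitive.*

*Proof.* Every rewarded word consists of $u_0$, a sequence of code words, and $v_0$. Code words lead from $q_0$ to $q_0$, so this word is in $L$. The machine has at most $t(g+K)+K$ states for a constant $K$. Choose the largest odd $t$ for which this is at most $n$.

We then have $(t-1)b\ge\kappa n-O(n/\log n)$ and $\log t=\log n-O(\log\log n)$. Part 2 follows from $|\Theta|=((t-1)!)^b\ge(t/e)^{(t-1)b}$.

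Part 3 is an instance of a lemma of Hall (1936), whose proof we recall. Since $t$ is odd, all our permutations are even, and $\mathtt s,\mathtt c$ generate the nonabelian simple group $\mathrm{Alt}_t$. So each $\theta$ defines a surjection $\phi_\theta$ from the free group on $V$ onto $\mathrm{Alt}_t$.

Suppose that $\theta_i\ne\theta_i'$. Let $w$ be a word in $\mathtt s,\mathtt c$ that acts as the inverse of $\theta'_i$. Then $\mathtt a_iw$ lies in $\ker\phi_{\theta'}$ but not in $\ker\phi_\theta$. By simplicity, $\phi_\theta$ maps $\ker\phi_{\theta'}$ onto $\mathrm{Alt}_t$. If two normal subgroups map onto $\mathrm{Alt}_t$, then so does their intersection, because it contains their commutator. Hence $\phi_\theta$ maps $\bigcap_{\theta'\ne\theta}\ker\phi_{\theta'}$ onto $\mathrm{Alt}_t$.

The joint image of all $\phi_\theta$ is therefore $\mathrm{Alt}_t^{\Theta}$. This group is finite, so words without inverses already reach all of it. ∎

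### Counterexamples

The key step is that a counterexample can be made to exclude only logarithmically many targets.

**Lemma 6.** *For every reward machine $\mathsf B$ with at most $N$ states, there is a trace of length $O(N^3n\log n)$ on which $\mathsf B$ errs and which is a trace of $\mathsf A_\theta$ for all but at most $\log N$ elements $\theta\in\Theta$.*

*Proof.* For $w\in V^*$, obtain $\bar w$ by reversing the order of its code words and repeating each of them $3t-1$ times. Every word in $V$ acts with order dividing $3t$. So $\bar w$ undoes $w$ for every $\theta$.

A *unit* is a word $w\bar w\mathtt z$, where $w\in V^*$ has fewer than $N$ code words. In every $\mathsf A_\theta$, a unit leads from $[0]$ to $[0]$ without reward.

Form a graph on the states of $\mathsf B$ whose edges are given by reading units. From the state reached by $u_0$, a concatenation $y$ of fewer than $N$ units leads to a state $h$ in a bottom strongly connected component of this graph. After reading any unit from $h$, we can return to $h$ with fewer than $N$ further units.

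All targets have the same trace on $u_0y\mathtt f$, and it ends with reward $1$. If $\mathsf B(u_0y\mathtt f)\ne1$, we return this trace. So assume that $\mathsf B(u_0y\mathtt f)=1$.

Let $P$ be the set of states of $\mathsf B$ reachable from $h$ by words in $V^*$. For each $v\in P$, choose $w_v\in V^*$ with fewer than $N$ code words that leads from $h$ to $v$. Consider $v\in P$ and $\alpha\in V$, and let $v'$ be the state reached from $v$ by $\alpha$. In $\mathsf B$, the word
$$w_v\,\alpha\,\overline{w_{v'}}\,\mathtt z$$
takes $h$ to the same state as the unit $w_{v'}\overline{w_{v'}}\mathtt z$. We can therefore append fewer than $N$ units to obtain a loop at $h$. Let $W$ be the concatenation of these loops over all $v$ and $\alpha$. Then $\mathsf B(u_0yW\mathtt f)=1$.

In $\mathsf A_\theta$, the loop for $(v,\alpha)$ leads from $[0]$ to $[0]$ if
$$0\cdot_\theta w_v\alpha=0\cdot_\theta w_{v'}, \tag{2}$$
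and to the sink otherwise. Let $\Theta'$ be the set of $\theta$ satisfying all equations (2). For $\theta\notin\Theta'$, every reward along $u_0yW\mathtt f$ is $0$. We return this trace.

By (2), the nonempty set
$$\{(0\cdot_\theta w_v)_{\theta\in\Theta'}:v\in P\}\subseteq\mathbb Z_t^{\Theta'}$$
is closed under the action of $V$. By Lemma 5, it is all of $\mathbb Z_t^{\Theta'}$. Hence $t^{|\Theta'|}\le|P|\le N$.

Finally, a unit has $O(Ntg)=O(Nn)$ letters, a loop has $O(N^2n)$ letters, and there are $O(N\log n)$ loops. ∎

With this, we can determine the number of counterexamples.

**Theorem 1.** *Let the target be compatible and have at most $n$ states.*

1. *AdvisoRL receives at most $n^{\kappa n}2^{O(n)}$ counterexamples, and $n^{O(1)}$ if $\kappa=0$. This holds for every teacher and every tie-breaking rule.*
2. *Let $\kappa>0$ and $N\ge2$. Suppose that a possibly randomized learner proposes machines with at most $N$ states and, for every target and teacher, is correct within $Q$ proposals with probability at least $2/3$. Then*
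$$Q\log N\ \ge\ n^{\kappa n}(\log n)^{-O(n)}.$$
*This holds even if counterexamples have length $O(N^3n\log n)$.*

*Proof.* For Part 1, the target is always a candidate, so every hypothesis $\mathsf B$ has at most $n$ states. A counterexample has a prefix $w$ on which $r=\mathsf B(w)$ is wrong. By Lemma 4, $w$ lies in a block $B$ on which $\mathsf B$ is constantly $r$. Charge the counterexample to $(B,r)$. Later hypotheses are correct on $w$, so none is constantly $r$ on $B$. Each pair is thus charged at most once, and there are at most $|\mathcal B_n||R|$ counterexamples.

For Part 2, choose $\theta\in\Theta$ uniformly. The teacher returns the trace of Lemma 6 whenever it is a trace of $\mathsf A_\theta$. Otherwise, it returns a shortest counterexample if there is one; this has length at most $nN$.

Fix the learner's random choices, and consider the run in which it always receives the trace of Lemma 6. For all but $Q\log N$ targets, the first $Q$ rounds of the actual run coincide with this one, and all $Q$ proposals fail. The success probability is thus at most $Q\log N/|\Theta|$. Apply Lemma 5. ∎

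The hard targets become DFAs when one accepting state is added, and every DFA hypothesis defines a reward machine of the same size. For $k\ge2$, learning $n$-state DFAs from equivalence queries with hypotheses of polynomial size therefore takes $n^{(k-1+o(1))n}$ queries, even with counterexamples of polynomial length. This is the exponent of enumerating all candidates.

### Episodes

The agent now has to find its own counterexamples. Algorithm 1 combines the halving algorithm (Littlestone 1988) with testing in place of a teacher, as in black box checking (Peled, Vardi, and Yannakakis 1999). Its tests come from the blocks.

We need a standard estimate of the dynamics. Its proof follows Kearns and Singh (2002); see Lin and Zhang (2025) for a related reward-free guarantee.

**Lemma 7.** *With $\mathrm{poly}(|S|,|A|,H,1/\eta)$ episodes, one can find $\hat p$ such that, with probability at least $5/6$, the trajectory distributions under $p$ and $\hat p$ are within total variation distance $\eta$ for every policy.*

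*Proof.* Call a state-action pair *known* once it has $j$ samples, and estimate its transitions from these. Give unknown pairs arbitrary transitions. For a polynomial $j$, all estimates are within distance $\eta/(4H)$ with probability at least $11/12$. While this holds, the two trajectories can be coupled so that they separate before using an unknown pair with probability at most $\eta/4$.

As long as some policy uses an unknown pair with probability at least $\eta/2$ under $\hat p$, play it. It then does so with true probability at least $\eta/4$, and this can happen at most $j|S||A|$ times. By Markov's inequality, a budget of $48j|S||A|/\eta$ episodes adds at most $1/12$ to the failure probability. On termination, the distance is at most $\eta/4+\eta/2$ for every policy. ∎

Let $\mathcal F_n$ be the set of reward functions of compatible machines with at most $n$ states, so $|\mathcal F_n|\le(n|R|)^{kn}$. Put
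$$J=1+\lceil\log|\mathcal F_n|\rceil,\qquad\eta=\frac{\epsilon}{12Hm|R|}.$$

**Algorithm 1: Learning by block tests**

1. Estimate $\hat p$ by Lemma 7, and set $\mathcal F\leftarrow\mathcal F_n$.
2. For each word $w$, let $f(w)$ be a most frequent reward on $w$ among the functions in $\mathcal F$.
3. For each $B\in\mathcal B_n$ and $r\in R$, put $E_{B,r}=\{w\in B:f(w)=r\}$. Choose a policy that maximizes, under $\hat p$, the probability of producing a prefix in $E_{B,r}$. Play it $\lceil\eta^{-1}\ln(6J)\rceil$ times.
4. If an observed trace contradicts $f$, remove all functions that it contradicts from $\mathcal F$ and go to Step 2.
5. Output an optimal policy for $\hat p$ and $f$.

**Theorem 2.** *Let the target be compatible and have at most $n$ states, and let $0<\epsilon\le1/2$.*

1. *In every labeled MDP, Algorithm 1 finds an $\epsilon$-optimal policy with probability at least $2/3$ using*
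$$n^{\kappa n}2^{O(n)}\cdot\mathrm{poly}(|S|,|A|,H,1/\epsilon)$$
*episodes. If $\kappa=0$, the factor $n^{\kappa n}2^{O(n)}$ can be replaced by $n^{O(1)}$.*
2. *If $\kappa>0$, there is a known deterministic MDP with two actions, $O(n^2)$ states, and horizon $O(n^2)$ in which every learner needs $n^{\kappa n}(\log n)^{-O(n)}$ episodes.*

*Proof.* For Part 1, each removal in Step 4 at least halves $\mathcal F$ and keeps the target $\mathsf A$. So there are at most $J$ rounds. The number of episodes is at most $|\mathcal B_n|\cdot\mathrm{poly}(m,n,|S|,|A|,H,1/\epsilon)$, which gives both bounds.

Assume that $\hat p$ is accurate. By Lemma 4, the error set $\{w:f(w)\ne\mathsf A(w)\}$ is a union of at most $m|R|$ sets $E_{B,r}$. Suppose that some policy produces a prefix in the error set with probability at least $\epsilon/(4H)$. Then it hits one of these sets with probability at least $3\eta$. The policy chosen for that set hits it with true probability at least $\eta$. The round therefore finds a counterexample, except with probability $1/(6J)$.

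Hence, with probability at least $2/3$, the model is accurate and every policy meets an error of the final $f$ with probability below $\epsilon/(4H)$. The value of every policy is then estimated within $\epsilon/4+H\eta\le\epsilon/2$, so the output is $\epsilon$-optimal.

For Part 2, the MDP first emits $u_0$. Then, for each pair $(i,j)$ with $1\le i\le b$ and $0\le j<t$ in turn, it emits
$$\mathtt s^j\,\mathtt a_i\,\mathtt s^{l_{ij}}\,\mathtt z .$$
The agent selects $l_{ij}$ by repeatedly choosing between one more $\mathtt s$ and the closing $\mathtt z$. Finally, the MDP emits $\mathtt f$ and then a fixed label forever. There are $bt=O(n)$ pairs, and each needs $O(tg)=O(n)$ states. A horizon of $O(n^2)$ accommodates all choices with $l_{ij}<t$.

The machine $\mathsf A_\theta$ pays $1$ if the episode completes $\mathtt f$ and $l_{ij}\equiv-\theta_i(j)\pmod t$ for all pairs. Otherwise, it pays nothing. So the optimal value is $1$, and each episode is rewarded by at most one target. In particular, a fixed policy has value at least $1/2$ for at most two targets.

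Fix the random choices of a learner that uses $E$ episodes, and run it with all rewards equal to zero. For all but $E+2$ targets, this is its actual run and its output fails. Averaging over $\theta$ gives $E+2\ge\frac23|\Theta|$. Apply Lemma 5. ∎

### Polynomial Learning and Incorrect Advice

Lemma 2 and the two theorems give a dichotomy.

**Corollary 1.** *For fixed correct advice, the following are equivalent.*

1. *The language $L$ has polynomial growth.*
2. *AdvisoRL always receives $n^{O(1)}$ counterexamples.*
3. *Some learner with hypotheses of at most $2^{2^n}$ states always receives $n^{O(1)}$ counterexamples.*
4. *Some learner needs only $\mathrm{poly}(n,|S|,|A|,H,1/\epsilon)$ episodes in every labeled MDP.*

The bounds on counterexamples also tolerate incorrect advice. In this setting, AdvisoRL discards a DFA once it rejects a rewarded prefix of an observed trace.

**Corollary 2.** *Fix $D$, and let the target be compatible with an unknown subset $D^*\subseteq D$. If $\kappa(D^*)=0$, then AdvisoRL receives $n^{O(1)}$ counterexamples. In general, a learner with hypotheses of size $O(n)$ receives at most $n^{\kappa(D^*)n}2^{O(n)}$ counterexamples without knowing $D^*$.*

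*Proof.* Let $D'\subseteq D$ be unrefuted. Take the product of the target with $D'$ and suppress the rewards that $D'$ forbids. This machine has $O(n)$ states, is consistent with the observations, and is compatible with $D'$. The hypotheses of AdvisoRL therefore have $O(n)$ states, and they are compatible with $D^*$. Besides consistency, the charging argument of Theorem 1 needs nothing else.

For the second claim, cycle through the unrefuted subsets of $D$ and propose a smallest consistent machine compatible with each in turn. The charging argument bounds the number of turns of $D^*$, and a cycle has at most $2^{|D|}$ turns. ∎

### The Number of Compatible Machines

We finally compare $\kappa$ with the size of the candidate space. Assume that $L$ is infinite. Let $C_\infty$ be the set of states of $\mathfrak D$ from which infinitely many words are accepted, and put $\gamma=\lambda(C_\infty)$. All of $C_\infty$ is reachable from the initial state inside $C_\infty$, and we root our trees there.

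**Theorem 3.** *We have $\log|\mathcal F_n|=(\gamma+o(1))\,n\log n$. The optimal worst-case number of counterexamples for deterministic learners with hypotheses of unrestricted size is also $(\gamma+o(1))\,n\log n$.*

*Proof.* Given a compatible machine, choose a maximal $C_\infty$-tree $T$ whose words lead to distinct machine states. Each boundary word leads to the same state as some word in $T$. After any other one-letter extension leaving $T$, positive rewards are confined to words of bounded length, so only $O(1)$ future behaviors are possible.

The reward function is determined by $T$, the rewards on the edges out of its nodes, these behaviors, and the states reached by $\partial T$. Lemma 1 gives $|\mathcal F_n|\le n^{\gamma n}2^{O(n)}$. Proposing the plurality vote of the remaining functions, which a product machine computes, costs at most $\log|\mathcal F_n|$ counterexamples.

For the lower bounds, put $\ell=\lfloor\log n-2\log\log n\rfloor$. By pumping, each $q\in C_\infty$ accepts words $x_qy_q^jz_q$ for $1\le j\le\ell$, with $y_q$ nonempty. Their prefix tree has $O(\ell)$ nodes. For each subset of these $\ell$ words, build a copy of the prefix tree that pays $1$ on exactly that subset. All copies together have $O(n/\log n)$ states.

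Use the remaining states for a sink and a tree $T$ from Lemma 1. Send each boundary word of type $q$ to any of the copies for $q$. This realizes every $0/1$ pattern on a fixed set of $\ell|\partial T|\ge(\gamma-o(1))n\log n$ words, with reward $0$ elsewhere. A teacher can go through these words in order of length and give each a reward that contradicts the current hypothesis. ∎

## 5 Case Studies

We evaluate the exponents for several kinds of advice.

| Advice language | Labels | $\kappa$ | $\gamma$ |
|---|---|---|---|
| $\Sigma^*$ | $k$ | $k-1$ | $k-1$ |
| $\Sigma^*b\,\Sigma^*d\,\Sigma^*$ | $k$ | $k-1$ | $k-1$ |
| only $j\ge1$ given labels occur | $k$ | $j-1$ | $j-1$ |
| $(ab+cd)^*$ | $4$ | $1/2$ | $1/2$ |
| no factor $bb$ | $2$ | $1$ | $1$ |
| $a_1^*a_2^*\cdots a_k^*$ | $k$ | $0$ | $k-1$ |

### Case Study I: Subgoals and Prohibitions

The experiments of Neider et al. (2021) use advice of the form "eventually $b$, then eventually $d$". Such a language, and any finite intersection of such languages, has a DFA with an absorbing accepting state. So $\kappa=k-1$. The speedups they measure on small machines do not come with a smaller worst-case exponent.

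Forbidding labels does lower the exponent, but forbidding a pattern need not. The words over $\{a,b\}$ without the factor $bb$ are an exponentially small fraction of all words. Yet the initial state has a loop and both of its edges stay in its component, so $\kappa=1$, as without advice.

### Case Study II: Ordered Phases

The advice $a_1^*a_2^*\cdots a_k^*$ says that the labels occur in a fixed order. It has polynomial growth, so both learning costs are polynomial. However, the initial state has a loop and $k$ edges into $C_\infty$, so $\gamma=k-1$. This advice leaves $n^{(k-1-o(1))n}$ candidates, the same exponent as no advice. It helps by limiting the parts of a machine that a single run can visit.

## 6 Conclusion

For fixed correct advice, one computable exponent determines the worst-case number of counterexamples for hypotheses of up to doubly exponential size, as well as the worst-case number of episodes in environments of polynomial size and horizon. The inference rule of AdvisoRL attains the former. Advice makes both costs polynomial exactly when its language has polynomial growth.

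Our upper and lower bounds differ by a factor of $(\log n)^{O(n)}$. We leave open the effect of advice on running time, advice that grows with the machine, and advice that mandates rewards.
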